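\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[breaklinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
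\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Learning Equilibria without Monotonicity:\\ Tight Bounds for Variational Inequalities and Min-Max Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary points of smooth nonconvex losses and solutions of monotone variational inequalities (VIs) can be learned from a number of samples that does not depend on the dimension. We prove that no learner, even with unlimited computation, can do the same for general equilibrium problems. Under the standard second-moment assumptions, learning an $\epsilon$-solution of a smooth VI in dimension $d$ takes $\Theta(d/\epsilon^2)$ samples, which is enough to estimate the operator everywhere. The same rate holds for smooth min-max optimization over a product of two Euclidean balls, so min-max optimization is statistically harder than minimization. Our construction also determines the first-order query complexity of smooth min-max optimization: it is $(1/\epsilon)^{\Theta(d)}$ for every $\epsilon$ below an absolute constant. Finally, learning a constant-accuracy Nash equilibrium of a $k$-player game with boundedly many actions per player takes $\Theta(k)$ samples.
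\end{abstract}

\section{Introduction}

Given a convex compact set $\cZ\subset\R^d$ and a continuous operator $F\colon\cZ\to\R^d$, a \emph{variational inequality} asks for a point $z^\star\in\cZ$ with
\begin{equation}\tag{VI}
\inner{F(z^\star)}{z-z^\star}\ge0\qquad\text{for all }z\in\cZ.
\end{equation}
If $F=\nabla f$, the solutions are the stationary points of a minimization problem. If $F=(\nabla_{z_1}f,-\nabla_{z_2}f)$, they are the first-order equilibria of $\min_{z_1}\max_{z_2}f$, the points at which gradient descent-ascent comes to rest. Stacking the gradients of several players gives the equilibrium conditions of a general game.

In learning problems $F$ is an expectation, and we only see a sample. Zhao, Chavdarova and Jordan~\cite{zcj} study this setting for strongly monotone operators. They find that stability arguments from convex minimization carry over at little cost, and they point to the covering number in their gap function bounds as a remaining source of dimension dependence. Behind their work is a broader question: \emph{are equilibria as easy to learn from data as minimizers?}

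The known upper bounds are encouraging. Dimension-free sample bounds hold for monotone VIs~\cite{jnt,jlz}, for nonconvex minimization~\cite{glz}, and for nonconvex-concave games~\cite{ljj}. However, generative adversarial networks and most multi-agent problems belong to none of these classes. For such problems one can estimate the operator on a cover of the domain, with a sample size proportional to the number of parameters. In minimization this approach is wasteful, since stochastic gradient descent succeeds long before uniform estimates are available.

We show that for equilibria it is optimal. With the domain, noise and smoothness normalized to constants, our results are the following.
\begin{enumerate}[(i)]
\item General VIs have sample complexity $\Theta(d/\epsilon^2)$ (Theorem~\ref{thm:vi}). The lower bound holds even for operators within $O(\epsilon)$ of being monotone.
\item Min-max problems over a product of two balls also have sample complexity $\Theta(d/\epsilon^2)$ (Theorem~\ref{thm:minmax}).
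\item With exact values and gradients, the same problems have query complexity $(1/\epsilon)^{\Theta(d)}$ (Theorem~\ref{thm:query}). Grid search is thus optimal up to the constant in the exponent.
\item At constant accuracy, Nash equilibria take $\Theta(d)$ samples for two players with strongly convex losses, and $\Theta(k)$ samples in finite $k$-player games (Corollary~\ref{cor:nash}).
\end{enumerate}

The sample lower bounds allow the learner to read each sampled operator in full. We encode a matching on exponentially many vertices in an operator, so that every approximate solution identifies the one unmatched vertex. Each sample shows a random half of the edges. Until every edge has been seen, the learner cannot tell the unmatched vertex from those whose edges it has missed. Most of the work lies in realizing this encoding as a zero-sum game while losing only a constant factor in the dimension.

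\paragraph{Related works.}
Generalization bounds by parameter counting are standard for min-max learning; see, e.g., \cite{arora}. Dimension-dependent lower bounds for uniform convergence and empirical risk minimization were proved in~\cite{ssss,feldman}. We borrow from those papers the idea of masking exponentially many sites independently. Their instances remain learnable by stochastic gradient descent, whereas ours defeat every learner.

Exponential query lower bounds for fixed points are due to Hirsch, Papadimitriou and Vavasis~\cite{hpv}, with Euclidean constant-accuracy versions in~\cite{rubinstein,br}. Our operator is a path embedding in their tradition. For min-max optimization, Daskalakis, Skoulakis and Zampetakis~\cite{dsz} proved hardness when the players' constraints are coupled. Product domains were resolved recently: Bernasconi and Castiglioni~\cite{bc} proved PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender~\cite{bcch} proved an exponential query lower bound, at accuracies that shrink polynomially with the dimension. Section~\ref{sec:games} adapts their key device, a bank of copies of a hard VI with staggered penalties. They use one bank for each node of a large circuit. We need only four banks in total, which gives an exponent linear in $d$ at every accuracy. Query lower bounds do not by themselves give sample lower bounds, since one noiseless sample discloses the whole instance.

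\section{Preliminaries}

Norms are Euclidean unless stated otherwise, and derivatives are measured in operator norm. We write $\cB_R^d$ for the ball of radius $R$ about the origin of $\R^d$. The letters $c,C$ denote positive absolute constants whose values may change from line to line.

\subsection{Variational inequalities and games}

We measure the quality of a point by the \emph{gap function}
\[
\Err_F(z)=\max_{w\in\cZ}\inner{F(z)}{z-w},
\]
and call $z$ an \emph{$\epsilon$-solution} if $\Err_F(z)\le\epsilon$. An exact solution exists by Brouwer's theorem. On a product domain, the gap is the sum of the nonnegative gaps of the individual blocks.

The \emph{min-max operator} of a differentiable function $f$ on $\cZ_1\times\cZ_2$ is $(\nabla_{z_1}f,-\nabla_{z_2}f)$. In a game with losses $f_1,\dots,f_k$, the \emph{potential gap} of~\cite{zcj} is $\sum_i\big(f_i(z)-\min_{w_i}f_i(w_i,z_{-i})\big)$. If each loss is convex in its owner's strategy, this is at most the gap function of the stacked gradients.

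\subsection{Learning from data}

A problem consists of an oracle $\Xi$ and an unknown distribution $\cD$, with $F(z)=\E_{\zeta\sim\cD}\,\Xi(z,\zeta)$. A learner knows $\Xi$, receives $n$ independent draws from $\cD$, and outputs a point of $\cZ$. It may be randomized and may use any amount of computation. We make the usual second-moment assumptions of stochastic optimization.

\begin{assumption}[Bounded and Lipschitz in mean square]\label{ass}
For all $z,z'\in\cZ$,
\[
\E\norm{\Xi(z,\zeta)}^2\le K^2,\qquad \E\norm{\Xi(z,\zeta)-\Xi(z',\zeta)}^2\le L^2\norm{z-z'}^2 .
\]
\end{assumption}

The \emph{sample complexity} of a class of problems is the least $n$ for which some learner returns an $\epsilon$-solution with probability at least $1/2$ on every problem in the class.

\subsection{Local families}

Fix an integer $M$. Consider $M+1$ \emph{tails} labeled $0,\dots,M$ and $M$ \emph{heads} labeled $1,\dots,M$. Tails and heads are called \emph{ports}. An \emph{edge} is a pair $(u,v)$ of a tail and a head, and a \emph{matching} $S$ is a set of edges that uses each port at most once. A matching $\pi$ is \emph{complete} if it has $M$ edges. It then leaves exactly one \emph{free tail}, denoted $u^\star$.

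\begin{definition}[Local family]
A family of maps $(F_S)$ with a common domain, indexed by all matchings, is \emph{$\ell$-local} if for every point $z$ there is a set of at most $\ell$ ports such that $F_S(z)$ depends on $S$ only through the edges at those ports.
\end{definition}

Locality lets us build unbiased samples that hide the free tail.

\begin{lemma}[Samples do not reveal the free tail]\label{lem:samples}
Let $(F_S)$ be an $\ell$-local family of vector-valued maps and let $\theta\in(0,1]$. There are an oracle $\Xi$ and a distribution $\cD_\pi$ for each complete matching $\pi$ with the following properties.
\begin{enumerate}[(i)]
\item Under $\cD_\pi$, the mean of $\Xi(\cdot,\zeta)$ is $F_\pi$.
\item With probability $1-\theta$, the map $\Xi(\cdot,\zeta)$ is zero. Otherwise it is a linear combination of the maps $F_S$ whose coefficients have total absolute value at most $C_\ell/\theta$, where $C_\ell$ depends only on $\ell$.
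\item If $\pi$ is uniformly random, any list of at most $\ell$ tails computed from $n$ samples contains $u^\star$ with probability at most $\ell e^{\theta n}/(M+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S(t)$ be the random subset of $S$ that keeps each edge independently with probability $t$. By locality, $\E F_{S(t)}(z)$ is a polynomial in $t$ of degree at most $\ell$. By Lagrange interpolation there are $\lambda_0,\dots,\lambda_\ell$ with $\sum_j\lambda_jh(j/\ell)=h(2)$ for every polynomial $h$ of degree at most $\ell$. A datapoint will be a matching or a blank symbol $\bot$, and we set
\[
\Xi(z,\bot)=0,\qquad \Xi(z,S)=\frac1\theta\sum_{j=0}^{\ell}\lambda_j\,\E F_{S(j/\ell)}(z).
\]
Under $\cD_\pi$, the datapoint is $\bot$ with probability $1-\theta$ and a draw of $\pi(1/2)$ otherwise. This gives (ii). Applying the interpolation identity to $h(t)=\E F_{\pi(t/2)}(z)$ gives (i).

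For (iii), condition on which datapoints are not blank, and let $n'$ be their number. The observed matchings have likelihood $2^{-Mn'}$ under every $\pi$ that contains their union, and zero under any other $\pi$. Hence $\pi$ is conditionally uniform among the completions of this union. If $J$ edges are unseen, then by symmetry $u^\star$ is uniform among the $J+1$ uncovered tails. Given $n'$, the variable $J$ is binomial with parameters $M$ and $2^{-n'}$, so
\[
\E\Big[\frac1{J+1}\;\Big|\;n'\Big]=\frac{1-(1-2^{-n'})^{M+1}}{(M+1)2^{-n'}}\le\frac{2^{n'}}{M+1}.
\]
Finally, $\E\,2^{n'}=(1+\theta)^n\le e^{\theta n}$.
\end{proof}

\section{Tight Gap Function Bounds for General Operators}\label{sec:vi}

We first determine the sample complexity of general VIs, including its dependence on smoothness.

\begin{theorem}\label{thm:vi}
Let $d\ge4$, $L\ge K$ and $0<\epsilon\le cK$. The sample complexity of VIs on $\cB_1^d$ under Assumption~\ref{ass} is
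\[
\Theta\Big(\frac{K^2d\,\log(2L/K)}{\epsilon^2}\Big).
\]
The upper bound holds for every convex compact domain in $\R^d$ of diameter at most $3$.
\end{theorem}

The upper bound is a standard chaining argument, given in Appendix~\ref{app:upper}. For the lower bound we need a local family whose solutions identify $u^\star$. We build one with a special form that Section~\ref{sec:games} will use: all but two coordinates of the operator form the gradient of a potential.

Let $0<\rho\le1/32$ and $m=\lfloor(d-2)/2\rfloor\ge d/5$. Choose a maximal set of points $a_0=0,a_1,\dots,a_M$ in $\cB_1^m$ with pairwise distances at least $\rho$. Comparing volumes gives
\begin{equation}\label{eq:M}
\log(M+1)\ge\tfrac d5\log(1/\rho).
\end{equation}
Write a point of $\R^d$ as $z=(\omega,x)$, with a \emph{clock} $\omega\in\CC=\R^2$ and a \emph{register} $x\in\R^{d-2}$. We regard $\R^m\times\R^m$ as a coordinate subspace of $\R^{d-2}$ and put $\gamma_u=(a_u,a_u)$. We say that $x$, or $z$, \emph{points to} $u$ if $\norm{x-\gamma_u}<\rho/2$. It can point to at most one $u$.

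The potential has narrow wells that trap the register. As the clock makes a turn, the edge $(u,v)$ carries a well from $\gamma_u$ to $\gamma_v$. The clock feels one nonvanishing field when the register is at the bottom of a well, and another when it is outside the wells. The two fields are mixed on the walls of the wells, where the register cannot rest.

\begin{lemma}[Encoding a matching]\label{lem:core}
There are an absolute constant $c_0\in(0,1/8]$ and, for each matching $S$, smooth maps $P_S\colon\R^d\to\R$ and $G_S\colon\R^d\to\CC$ with the following properties.
\begin{enumerate}[(i)]
\item For $0\le j\le3$, the $j$th derivatives of $P_S-\frac12\norm x^2$ and $G_S-\omega$ are bounded by $C\rho^{-j}$. Both maps vanish near every point with $\norm x\ge3/2$, and the second vanishes when $|\omega|\ge4$.
\item The pair $(P_S,G_S)$, together with all its derivatives, is $1$-local.
\item At every point and for every unit $q\in\CC$, there is $y\in\R^{d-2}$ with $\norm y\le C$ such that the derivatives of $P_S$ and $G_S$ in the direction $(q,y)$ have modulus at most $C$.
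\item If $\pi$ is complete and $x$ does not point to $u^\star$, then one of the following holds at $(\omega,x)$:
\begin{enumerate}[(a)]
\item $\norm{\nabla_xP_\pi}\ge1/(16\rho)$;
\item $\nabla_xG_\pi=0$ and $\norm{\nabla_xP_\pi}\ge\rho/4$;
\item $|G_\pi|\ge c_0$.
\end{enumerate}
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing function $s\colon\R\to[0,1]$ with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$. Write $r=|\omega|$ and $p=s(2\Im\omega)$.

\emph{Centers and weights.} Let $\nu$ range over the vertices $0,\dots,M$ and the edges of $S$. Vertex $u$ has the fixed center $\gamma_u$. Edge $e=(u,v)$ has the moving center
\[
\gamma_e(\omega)=\big(a_u+s(-1-4\Re\omega)(a_v-a_u),\;\;a_u+s(2-4\Re\omega)(a_v-a_u)\big).
\]
This equals $\gamma_u$ for $\Re\omega\ge1/2$ and $\gamma_v$ for $\Re\omega\le-1/2$. Its first block is $a_u$ for $\Re\omega\ge-1/4$, and its second block is $a_v$ for $\Re\omega\le1/4$. Thus the centers of distinct edges of $S$ are always at least $\rho$ apart, as are those of distinct vertices. All centers have norm at most $\sqrt2$. Assign the weights
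\[
\mu_0=p+(1-p)s(2-r),\qquad \mu_u=p\,s(r-2)\quad(u\ge1),\qquad \mu_e=(1-p)s(r-2).
\]
If a vertex and an edge both have positive weight, then $r>2$ and $0<p<1$. In that case $0<\Im\omega<1/2$ and $|\Re\omega|>r/2$, so every edge center is at rest at a vertex center. Consequently,
\begin{equation}\label{eq:sep}
\parbox{0.8\textwidth}{two centers of positive weight are either at least $\rho$ apart, or coincide and have the same derivative in $\omega$.}
\end{equation}

\emph{Clock fields.} Let $\chi=s(4-r)$ and $V=\omega e^{2\pi\ii\chi}$. Then $|V|=r$, and $V=\omega$ unless $3<r<4$. For vertices $u\ge1$ and edges $e$, put
\[
U_u=p(V-\omega),\qquad U_e=(1-p)(V-\omega).
\]
Vertex $0$ has the extra task of removing the zero of the field $\omega$ at the origin. Let $h=s(\frac12+\Re\omega/r)$, and for $r\ge1$ define
\[
U_0=p\,\omega\,(e^{2\pi\ii\chi h}-1).
\]
Consider this formula on the annulus $3/4\le r\le3$, where $\chi=1$. It is nonzero only if $\Im\omega>0$ and $|\Re\omega|<r/2$, and then $p=1$. So it makes $\omega+U_0$ equal to $\omega e^{2\pi\ii h}$ on the upper half of the annulus and to $\omega$ on the lower half. Since $h$ decreases from $1$ to $0$ along the upper half, this nonvanishing field has winding number zero. It therefore has a smooth logarithm $\psi$ on the annulus. For $r\le1$ define $U_0$ by $\omega+U_0=\exp(s(8r-7)\psi)$, read as $1$ for $r\le7/8$. Then $U_0$ is smooth on $\CC$, and for some absolute $c_0\in(0,1/8]$,
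\begin{equation}\label{eq:start}
|\omega+U_0|\ge c_0\qquad\text{whenever }r\le3 .
\end{equation}
For every $\nu$, the field $U_\nu$ vanishes when $r\ge4$, and $U_\nu\ne0$ implies $\mu_\nu>0$.

\emph{The maps.} Fix smooth radial functions $\varphi$ and $\alpha$ whose profiles do not depend on $d$. The function $\varphi(y)$ is nondecreasing in $\norm y$, equals $\frac12\norm y^2-1$ for $\norm y\le1/4$, and vanishes for $\norm y\ge1/3$. The function $\alpha(y)$ equals $1$ for $\norm y\le1/8$ and vanishes for $\norm y\ge1/4$. Define
\[
P_S=\tfrac12\norm x^2+\sum_\nu\mu_\nu(\omega)\,\varphi\Big(\frac{x-\gamma_\nu(\omega)}\rho\Big),\qquad
G_S=\omega+\sum_\nu U_\nu(\omega)\,\alpha\Big(\frac{x-\gamma_\nu(\omega)}\rho\Big).
\]

Near any point, at most one vertex and one edge contribute to these sums. The derivatives of $\mu_\nu,U_\nu,\gamma_\nu,\varphi,\alpha$ up to order three are bounded by absolute constants, and $\sqrt2+\rho/3<3/2$. This proves (i).

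If $\Re\omega\ge0$, an edge $(u,v)$ contributes near $(\omega,x)$ only if the first block of $x$ is at distance less than $\rho/2$ from $a_u$. This singles out at most one tail. If $\Re\omega<0$, the second block singles out at most one head in the same way. This proves (ii).

For (iii), suppose that a center of positive weight lies within $\rho/3$ of $x$, and let $y$ be its derivative in the direction $q$. By \eqref{eq:sep}, the derivative of $x-\gamma_\nu$ in the direction $(q,y)$ is zero for every such center. Only $\inner xy$ and the derivatives of $\omega$, $\mu_\nu$ and $U_\nu$ remain, and they are bounded. If there is no such center, take $y=0$.

For (iv), call $\nu$ \emph{active} if $U_\nu(\omega)\ne0$ and $\norm{x-\gamma_\nu}<\rho/4$. Suppose first that no index is active. Then $G_\pi=\omega$ and $\nabla_xG_\pi=0$, so (c) holds if $r\ge1$. If $r<1$, then $P_\pi=\frac12\norm x^2+\varphi(x/\rho)$, and hence $\norm{\nabla_xP_\pi}\ge\norm x$. So either (b) holds, or $\norm x<\rho/4$. In the latter case $U_0(\omega)=0$, and \eqref{eq:start} gives (c).

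Now suppose that some index is active, with center $\gamma$. Let $I$ be the set of indices with positive weight and center $\gamma$. We claim that
\begin{equation}\label{eq:full}
\sum_{\nu\in I}\mu_\nu=1\qquad\text{and}\qquad\Big|\omega+\sum_{\nu\in I}U_\nu\Big|\ge c_0 .
\end{equation}
There are four cases.
\begin{itemize}
\item If $r\le3$, the active index is vertex $0$, and $r\le1$ or $p=1$. Thus $I=\{0\}$, $\mu_0=1$, and \eqref{eq:start} applies.
\item If $r>3$ and $p\in\{0,1\}$, then $I$ is a single index $\nu$ of weight one, and $|\omega+U_\nu|=r$.
\item If $r>3$, $0<p<1$ and $\Re\omega>0$, then $h=1$, so $U_0=p(V-\omega)$. We have $\gamma=\gamma_u$ for some $u\ne u^\star$. Hence $I$ consists of vertex $u$ and the edge with tail $u$.
\item If $r>3$, $0<p<1$ and $\Re\omega<0$, then $h=0$, so $U_0=0$. Thus $\gamma=\gamma_v$ for some $v\ge1$, and $I$ consists of vertex $v$ and the edge with head $v$.
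\end{itemize}
In the last two cases the weights are $p$ and $1-p$, and $\omega+\sum_IU_\nu=V$. This proves \eqref{eq:full}. Together with \eqref{eq:sep}, it gives
\[
\nabla_xP_\pi=x+\frac{x-\gamma}{\rho^2},\qquad G_\pi=\omega+\alpha\Big(\frac{x-\gamma}\rho\Big)\sum_{\nu\in I}U_\nu .
\]
If $\norm{x-\gamma}\le\rho/8$, then (c) holds. Otherwise $\norm{\nabla_xP_\pi}\ge\frac1{8\rho}-\frac32\ge\frac1{16\rho}$, which is (a).
\end{proof}

We now form the operator and normalize it:
\[
F_S=(G_S,\nabla_xP_S),\qquad E_S=\frac{F_S}{\sqrt{\norm{F_S}^2+(c_0\rho)^2}} .
\]
Both families are $1$-local. On all of $\R^d$ we have $\norm{E_S}\le1$, $\norm{DE_S}\le C\rho^{-3}$ and $\norm{D^2E_S}\le C\rho^{-6}$.

\begin{fact}\label{fact:gap}
If $\pi$ is complete and $z\in\R^d$ does not point to $u^\star$, then
\[
\norm{F_\pi(z)}\ge c_0\rho\qquad\text{and}\qquad\max_{w\in\cB_6^d}\inner{E_\pi(z)}{z-w}>\tfrac12 .
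\]
\end{fact}

\begin{proof}
The first bound follows from Lemma~\ref{lem:core}(iv), and it gives $\norm{E_\pi(z)}\ge1/\sqrt2$. It remains to find $w\in\cB_6^d$ with $\inner{F_\pi(z)}{z-w}\ge\norm{F_\pi(z)}$. If $\norm x\ge3/2$, then $F_\pi(z)=z$ and we take $w=0$. If $\norm x<3/2$ and $|\omega|\ge4$, then $G_\pi=\omega$ and we take $w=(0,x-y)$, where $y$ is a unit vector along $\nabla_xP_\pi$ (or zero if this gradient vanishes). Otherwise $\norm z<5$, and we take $w=z-F_\pi(z)/\norm{F_\pi(z)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:vi}]
Take $\rho=(K/L)^{1/3}/32$ and consider the operators $z\mapsto12\epsilon E_S(6z)$ on $\cB_1^d$. They are bounded by $12\epsilon$ and are $(C\epsilon L/K)$-Lipschitz. Apply Lemma~\ref{lem:samples} with $\ell=1$ and $\theta=C'\epsilon^2/K^2$. For a large enough constant $C'$, part (ii) of that lemma gives Assumption~\ref{ass}. We have $\theta\le1$ because $\epsilon\le cK$.

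By Fact~\ref{fact:gap}, if $z$ is an $\epsilon$-solution then $6z$ points to $u^\star$. A learner therefore succeeds with probability at most $e^{\theta n}/(M+1)$ on average over $\pi$. This is at most $(M+1)^{-1/2}<1/2$ unless $n>\log(M+1)/(2\theta)$. The claim follows from \eqref{eq:M}.
\end{proof}

The proof also locates where dimension-free learning ends. Take $L=K$, and consider operators that satisfy $\inner{F(z)-F(z')}{z-z'}\ge-\kappa\norm{z-z'}^2$. If $\kappa\le\epsilon/4$, then $F(z)+\kappa z$ is monotone and its gap function is within $\epsilon/2$ of that of $F$. The method of~\cite{jlz} then uses $\widetilde O(K^2/\epsilon^2)$ samples in any dimension. The hard operators above are $C\epsilon$-Lipschitz, so once $\kappa\ge C\epsilon$ the sample complexity is $\Theta(K^2d/\epsilon^2)$.

\section{Tight Bounds for Games}\label{sec:games}

A min-max operator is a gradient up to the sign of one block, and one might hope that this structure helps a learner. The next two theorems show that it does not improve the rates in $d$ and $\epsilon$. In both, $d_0$ is an absolute constant and $\cZ=\cB_1^d\times\cB_1^d$.

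\begin{theorem}\label{thm:minmax}
Let $d\ge d_0$ and $0<\epsilon\le cK$. Consider the problems on $\cZ$ that satisfy Assumption~\ref{ass} with $L=K$ and in which every $\Xi(\cdot,\zeta)$ is a min-max operator. Their sample complexity is $\Theta(K^2d/\epsilon^2)$.
\end{theorem}

\begin{theorem}\label{thm:query}
Let $d\ge d_0$ and $0<\epsilon\le c$. Consider the functions $f$ on $\cZ$ whose gradient is bounded by $1$ and $1$-Lipschitz. A randomized algorithm that, for every such $f$, finds an $\epsilon$-solution of the min-max problem with probability at least $1/2$ must evaluate $(f,\nabla f)$ at least $(1/\epsilon)^{cd}$ times in the worst case. Conversely, $(C/\epsilon)^{2d}$ evaluations suffice.
\end{theorem}

Both results come from one local family.

\begin{lemma}[Encoding a matching in a zero-sum game]\label{lem:game}
There is an absolute constant $\ell$ such that for $d\ge d_0$ and $0<\rho\le1/32$ there are an integer $M$ with $\log(M+1)\ge cd\log(1/\rho)$ and functions $f_S$ on $\cZ$ with the following properties.
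\begin{enumerate}[(i)]
\item The gradient $\nabla f_S$ is bounded by $1$ and $1$-Lipschitz, and the family $(f_S,\nabla f_S)$ is $\ell$-local.
\item Each $z\in\cZ$ determines a list of at most $\ell$ tails, independently of the matching. If $\pi$ is complete and $z$ is a $\rho^C$-solution for $f_\pi$, the list contains $u^\star$.
\end{enumerate}
\end{lemma}

The minimizing player can control the register through the potential $P_S$. The difficulty is the clock, which must respond to $G_S$ while ignoring the force that $P_S$ exerts on it. We compute the clock from four banks of auxiliary variables, one for each direction in the plane. Following~\cite{bc,bcch}, each bank holds many pairs of points, and the distances within pairs are penalized with coefficients $-N,\dots,N$. A force on the clock shifts all coefficients of a bank by the same amount, so some of them remain near zero. When the bank is switched on, those pairs must separate or solve a hard VI. A bank tolerates forces of order $N$ but exerts forces of order only $\sqrt N$. We give $P_S$ a weight between the two.

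\begin{proof}
\emph{Step 1: the function.} Let $A=10^5$, let $N$ be a large absolute constant chosen in Step 2, and let $\ell=1+4(2N+1)$. Use the construction of Section~\ref{sec:vi} in dimension $d'=\lfloor d/\ell\rfloor\ge4$. The bound on $M$ then follows from \eqref{eq:M}. Choose $\tau=c\rho^3\le\rho^3$ so that $\tau\norm{DE_S}\le1$.

Let $q$ range over $\{1,\ii,-1,-\ii\}$ and $j$ over $\{-N,\dots,N\}$. The minimizer chooses a register $x\in\cB_3^{d'-2}$ and points $\xi_{qj}\in\cB_6^{d'}$. The maximizer chooses points $\eta_{qj}\in\cB_6^{d'}$. Call this domain $\cY=\cY_1\times\cY_2$. With the step function $s$ from the proof of Lemma~\ref{lem:core}, define
\[
\delta_{qj}=\frac{\xi_{qj}-\eta_{qj}}\tau,\qquad
W_{qj}=\frac{\norm{\delta_{qj}}^2}{1+\norm{\delta_{qj}}^2},\qquad
H_{qj}=s\big(2-\norm{\delta_{qj}}^2\big)\inner{E_S(\xi_{qj})}{\delta_{qj}} .
\]
Let $W_q=\sum_jW_{qj}$ and $H_q=\sum_jH_{qj}$. The clock and the four switches are
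\[
\omega=-\sum_qq\,W_q,\qquad g_q(\omega,x)=s\Big(\frac{2}{c_0}\Re\big(\bar q\,G_S(\omega,x)\big)\Big),
\]
and the objective is
\[
f=N^{3/4}P_S(\omega,x)+A\sum_qg_q(\omega,x)H_q+\sum_{q,j}j\,W_{qj}.
\]
The clock does not depend on $S$. The matching enters only through the maps of Section~\ref{sec:vi} at $(\omega,x)$ and at the points $\xi_{qj}$, so $(f,\nabla f)$ is $\ell$-local. The list of a point consists of the tails pointed to by $x$ and by the $\xi_{qj}$.

\emph{Step 2: approximate solutions identify the free tail.} In this step, constants $C$ do not depend on $N$. Let $S=\pi$ be complete and put $\epsilon_1=\tau^2/(145N)$. Suppose that a point of $\cY$ is an $\epsilon_1$-solution and that its list omits $u^\star$. Every block then has gap at most $\epsilon_1$. We derive a contradiction.

Freeze the numbers $H_q$ at their current values and let $\Psi(\omega,x)=N^{3/4}P_\pi+A\sum_qg_qH_q$. Let $b_q$ be the derivative of $\Psi$ with respect to $\omega$ in the direction $-q$. Dropping the indices of $\xi_{qj},\eta_{qj},\delta_{qj}$, the chain rule gives
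\begin{align}
\tau\nabla_\xi f&=Ag_q\,\tau\nabla_\xi H_{qj}+(b_q+j)\frac{2\delta}{(1+\norm\delta^2)^2},\label{eq:xi}\\
-\tau\nabla_\eta f&=-Ag_q\,\tau\nabla_\eta H_{qj}+(b_q+j)\frac{2\delta}{(1+\norm\delta^2)^2}.\notag
\end{align}
The vectors $\tau\nabla_\xi H_{qj}$ and $\tau\nabla_\eta H_{qj}$ have norm at most $C$ and vanish when $\norm\delta^2\ge2$. Test the gap of block $\xi$ against the feasible point $\eta$, and the gap of block $\eta$ against $\xi$. The two inequalities together give
\begin{equation}\label{eq:pair}
|b_q+j|\,\frac{2\norm{\delta_{qj}}^2}{(1+\norm{\delta_{qj}}^2)^2}\le\epsilon_1+Cg_q .
\end{equation}

\emph{The banks exert small forces.} If $H_{qj}\neq0$, then $|H_{qj}|\le\norm{\delta_{qj}}\le\sqrt2$, and \eqref{eq:pair} yields $|H_{qj}|\le C(1+|b_q+j|)^{-1/2}$. For each integer $t\ge0$, at most two indices $j$ have $|b_q+j|\in[t,t+1)$. Summing over the $2N+1$ indices gives, whatever the value of $b_q$,
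\begin{equation}\label{eq:H}
|H_q|\le C\sqrt N .
\end{equation}

\emph{The clock field is nonzero.} We have
\[
\nabla_xf=\nabla_x\Psi=N^{3/4}\nabla_xP_\pi+A\sum_qH_q\nabla_xg_q .
\]
If $\norm x\ge3/2$, this equals $N^{3/4}x$, and the gap of block $x$ exceeds $1$. Hence $\norm x<3/2$. The unit ball around $x$ is then feasible, so $\norm{\nabla_xf}\le\epsilon_1$. Now apply Lemma~\ref{lem:core}(iv). Alternative (a), with \eqref{eq:H} and $\norm{\nabla_xg_q}\le C/\rho$, would give
\[
\norm{\nabla_xf}\ge\big(N^{3/4}/16-C\sqrt N\big)/\rho>\epsilon_1
\]
for large $N$. Alternative (b) would give $\norm{\nabla_xf}\ge N^{3/4}\rho/4>\epsilon_1$. Thus $|G_\pi(\omega,x)|\ge c_0$, and we can fix a direction $q$ with
\begin{equation}\label{eq:on}
\Re\big(\bar q\,G_\pi(\omega,x)\big)\ge c_0/2 .
\end{equation}
For this direction, $g_q=1$ and $g_{-q}=0$.

\emph{The shift stays in range.} Take $y$ from Lemma~\ref{lem:core}(iii). By \eqref{eq:H}, the derivative of $\Psi$ in the direction $(q,y)$ is at most $CN^{3/4}$ in absolute value. This derivative equals $-b_q+\inner{\nabla_xf}y$, so $|b_q|\le CN^{3/4}$. Fix $N$ large enough for the previous paragraph and so that $CN^{3/4}\le N-A$. The choice does not depend on $d$ or $\rho$. At least $2A$ indices $j\in\{-N,\dots,N\}$ now satisfy $|b_q+j|\le A$.

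\emph{Bank $q$ has a large output.} Consider such an index $j$. If $\norm\delta<1$, then $\tau\nabla_\xi H_{qj}=E_\pi(\xi)+\tau DE_\pi(\xi)^\top\delta$, and \eqref{eq:xi} gives
\[
\norm{\tfrac\tau A\nabla_\xi f-E_\pi(\xi)}\le3\norm\delta .
\]
Since $\xi$ does not point to $u^\star$ and its domain has diameter $12$, Fact~\ref{fact:gap} implies $\frac12\le\tau\epsilon_1/A+36\norm\delta$. So in all cases $\norm{\delta_{qj}}\ge1/144$, and
\[
W_q\ge\frac{2A}{1+144^2}>9 .
\]

\emph{Bank $-q$ has a small output.} Here $g_{-q}=0$, and $1+\norm{\delta_{-q,j}}^2\le145/\tau^2$ for all $j$. By \eqref{eq:pair}, $W_{-q,j}\le1/(2N)$ whenever $|b_{-q}+j|\ge1$. At most two indices remain, and each contributes at most $1$. Hence $W_{-q}\le4$.

We conclude that $\Re(\bar q\,\omega)=W_{-q}-W_q<-5$. But then $|\omega|>4$, so $G_\pi(\omega,x)=\omega$, which contradicts \eqref{eq:on}.

\emph{Step 3: passing to two balls.} Pad with zero coordinates, which $f$ ignores, so that $\cY_1,\cY_2\subset\cB_R^d$ for an absolute constant $R$. Let $T$ be the min-max operator of $f$. The function $f$ is built from a bounded number of maps whose first two derivatives we have bounded by powers of $1/\rho$. So on $\cB_R^d\times\cB_R^d$, the norm and the Lipschitz constant of $T$ are at most $\Gamma=\rho^{-C}$. Let $\Pi$ be the projection onto $\cY$ and put
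\[
\tilde f(z)=f(z)+\tfrac\beta2\big(\operatorname{dist}(z_1,\cY_1)^2-\operatorname{dist}(z_2,\cY_2)^2\big).
\]
Its min-max operator is $T(z)+\beta(z-\Pi z)$, which is $(\Gamma+\beta)$-Lipschitz.

Let $z$ be an $(\epsilon_1/2)$-solution for $\tilde f$ on $\cB_R^d\times\cB_R^d$, a set of diameter at most $3R$, and let $t=\norm{z-\Pi z}$. Testing against $\Pi z$ gives $\beta t^2\le1+3R\Gamma$. For $w\in\cY$ we have $\inner{z-\Pi z}{z-w}\ge0$, and therefore
\[
\inner{T(\Pi z)}{\Pi z-w}\le\inner{T(z)}{z-w}+(3R+1)\Gamma t\le\epsilon_1/2+(3R+1)\Gamma t .
\]
If $\beta$ is a large enough fixed power of $1/\rho$, the right side is at most $\epsilon_1$. By Step 2, the list of $\Pi z$ then contains $u^\star$. Finally, set $f_S(z)=\rho^{C'}\tilde f(Rz)$ for a large absolute constant $C'$, and give $z$ the list of $\Pi(Rz)$. These operations preserve locality and yield (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minmax}]
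The upper bound is part of Theorem~\ref{thm:vi}. For the lower bound, take $\rho=1/32$ in Lemma~\ref{lem:game} and multiply $f_S$ by $32^C\epsilon$. The min-max operators are then bounded by $O(\epsilon)$ and $O(\epsilon)$-Lipschitz, and the list of every $\epsilon$-solution contains $u^\star$. Apply Lemma~\ref{lem:samples} with $\theta=C'\epsilon^2/K^2$. Linear combinations of min-max operators are min-max operators, and Assumption~\ref{ass} holds for large $C'$. If $n\le\log(M+1)/(2\theta)$, a learner succeeds with average probability at most $\ell/\sqrt{M+1}$. This is below $1/2$ for $d\ge d_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
The gap function is $4$-Lipschitz and has a zero, so it suffices to query an $(\epsilon/4)$-net of $\cZ$. For the lower bound, take $\rho=\epsilon^{1/C}$ in Lemma~\ref{lem:game} and let $\pi$ be uniformly random. Each evaluation can be simulated by looking up the edges at $\ell$ ports. After $n$ evaluations, also look up the tails on the list of the output. A successful run looks up $u^\star$ within $t=\ell(n+1)$ lookups. Until this happens, $u^\star$ is conditionally uniform among at least $M+1-t$ tails. For $t\le M$, the success probability is thus at most $t/(M+1-t)$. Hence $\ell(n+1)\ge(M+1)/3$, which gives $n\ge(1/\epsilon)^{cd}$ for $d\ge d_0$.
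\end{proof}

The linear dependence on dimension persists under almost-sure bounds on the samples, as assumed in~\cite{zcj}.

\begin{corollary}\label{cor:bounded}
In Theorems~\ref{thm:vi} and~\ref{thm:minmax}, suppose that every $\Xi(\cdot,\zeta)$ must be bounded by $K$ and $K$-Lipschitz. Then $\Omega(Kd/\epsilon)$ samples are still necessary.
\end{corollary}

\begin{proof}
Repeat the two lower bound proofs with $L=K$ and $\theta=C'\epsilon/K$.
\end{proof}

We finish with Nash equilibria. The first part below shows that dimension-free bounds on the potential gap, such as those of~\cite{zcj}, cannot follow from strong convexity of each player's loss alone.

\begin{corollary}\label{cor:nash}
There are absolute constants $\epsilon_0,C>0$ such that the following hold.
\begin{enumerate}[(i)]
\item Let $d\ge4$. Consider two-player games on $\cB_C^d\times\cB_C^d$ in which each sampled loss is $1$-strongly convex in its owner's strategy, and each sampled operator is bounded by $C$ and $C$-Lipschitz. The sample complexity of reaching potential gap $\epsilon_0$ is $\Theta(d)$.
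\item Let $k\ge16$. Consider $k$-player games with at most $C$ actions per player, in which each sample is a full table of losses in $[0,1]$. The sample complexity of finding a mixed $\epsilon_0$-Nash equilibrium of the expected game is $\Theta(k)$.
\end{enumerate}
\end{corollary}

By comparison, a constant-accuracy correlated equilibrium in part (ii) takes $O(\log k)$ samples, by running no-swap-regret algorithms on fresh samples. The proof of the corollary is in Appendix~\ref{app:nash}.

\section{Discussion}

A potential function or a monotone operator allows a learner to find a solution without learning the whole problem. Without such structure, the worst-case cost of finding one solution matches that of estimating the operator everywhere, even in a two-player zero-sum game. Dimension-free guarantees for adversarial or multi-agent learning must therefore assume more than smoothness, or aim for a weaker solution concept.

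Some questions remain. For almost surely bounded and Lipschitz samples, our bounds are tight in $d$, but the dependence on accuracy lies between $d/\epsilon$ and $d/\epsilon^2$. When $L\gg K$, we have shown that the factor $\log(L/K)$ is needed for general VIs, but not for min-max problems. Finally, the constants in Lemma~\ref{lem:game} are very large, so our min-max bounds say nothing about small dimensions.

\appendix

\section{Proofs}

\subsection{Proof of the upper bound in Theorem~\ref{thm:vi}}\label{app:upper}

We use the geometric median-of-means estimator~\cite{minsker}. Given $t\ge1$ and $n$ independent copies of a random vector with second moment at most $\sigma^2$, it estimates the mean within $C\sigma\sqrt{t/n}$ with probability at least $1-e^{-t}$. When $t\ge cn$, the estimate $0$ has this guarantee.

For $0\le j\le J$, let $\cN_j\subset\cZ$ be a net of mesh $2^{-j}K/L$ and size at most $(7\cdot2^jL/K)^d$. Assign to each point of $\cN_j$, $j\ge1$, a nearest point of $\cN_{j-1}$ as its parent. Estimate $F(z)$ for each $z\in\cN_0$. For each $z\in\cN_j$ with parent $z'$, estimate $F(z)-F(z')$. By Assumption~\ref{ass}, the second moments at level $j$ are at most $(2^{1-j}K)^2$.

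At level $j$ take $t=\log|\cN_j|+j+2\le Cd(\log(2L/K)+j)$. By a union bound, all estimates succeed with probability at least $1/2$. Summing along the chain of parents gives an estimate $\widehat F$ on $\cN_J$ with error at most
\[
CK\sum_{j\ge0}2^{-j}\sqrt{\frac{d(\log(2L/K)+j)}n}\le CK\sqrt{\frac{d\log(2L/K)}n}.
\]
For $n$ a large enough multiple of the stated bound, this is at most $\epsilon/12$. Then $|\Err_{\widehat F}-\Err_F|\le\epsilon/4$ on $\cN_J$. The function $\Err_F$ has a zero and is Lipschitz with constant $K+3L\le4L$. If $2^J\ge8K/\epsilon$, some point of $\cN_J$ therefore has gap at most $\epsilon/2$. A minimizer of $\Err_{\widehat F}$ over $\cN_J$ is thus an $\epsilon$-solution. \qed

\subsection{Proof of Corollary~\ref{cor:nash}}\label{app:nash}

The upper bound in (i) follows from Theorem~\ref{thm:vi} after rescaling. The upper bound in (ii) follows from Hoeffding's inequality and a union bound over the at most $kC^k$ entries of the table. For the lower bounds we use imitation games, as in~\cite{bab}. Throughout, we take $\rho=1/32$ in Section~\ref{sec:vi} and $\theta=\ell=1$ in Lemma~\ref{lem:samples}.

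\emph{Part (i).} The maps $\Phi_S(z)=z-F_S(z)$ are $1$-local, bounded by a constant and Lipschitz with an absolute constant. Let $\Phi(\cdot,\zeta)$ be their samples from Lemma~\ref{lem:samples}. Take the strategy balls large enough to contain the range of $\Phi_\pi$, and give the players the losses
\[
\tfrac12\norm{z_1-z_2}^2\qquad\text{and}\qquad\tfrac12\norm{z_2-\Phi(z_1,\zeta)}^2 .
\]
The potential gap of the expected game is
\[
\tfrac12\norm{z_1-z_2}^2+\tfrac12\norm{z_2-\Phi_\pi(z_1)}^2\ge\tfrac14\norm{F_\pi(z_1)}^2 .
\]
By Fact~\ref{fact:gap}, if this is below $(c_0\rho)^2/4$ then $z_1$ points to $u^\star$. Lemma~\ref{lem:samples} and \eqref{eq:M} give $n\ge cd$. As elsewhere, the constants for the radius and for the operator bounds may differ.

\emph{Part (ii).} Let $d=\lfloor k/4\rfloor$, and equip $\R^{2d}$ with the normalized Euclidean norm $|y|^2=\frac1{2d}\sum_iy_i^2$ and its inner product. By Kashin's theorem (see~\cite{lv}), there is a linear map $Q\colon\R^{2d}\to\R^d$ with $\norm{Qy}\le C|y|$ and $Q([-1,1]^{2d})\supseteq\cB_6^d$. Let $Q^*$ be its adjoint, and let $\Phi_S(y)$ be the projection of $y-Q^*E_S(Qy)$ onto the cube $[-1,1]^{2d}$. These maps are $1$-local and $C$-Lipschitz. The optimality condition for the projection shows that for all $y,w$ in the cube,
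\begin{equation}\label{eq:cube}
\inner{E_\pi(Qy)}{Qy-Qw}\le C\,|y-\Phi_\pi(y)| .
\end{equation}

For each $i\le2d$, two players choose $y_i$ and $y_i'$ from a grid of mesh $h$ in $[-1,1]$. Their losses are $(y_i-y_i')^2$ and $(y_i'-\Phi_S(y)_i)^2$, respectively. Any remaining players have zero loss. The loss tables form a bounded $1$-local family, so Lemma~\ref{lem:samples} gives samples with bounded entries.

Consider a mixed $h^2$-Nash equilibrium of the expected game, and put $\bar y=\E y'$. Each player's action is independent of that player's target. Comparing with the grid point nearest to the mean of the target gives
\[
\E(y_i-\bar y_i)^2\le2h^2,\qquad \E\big(y_i'-\E\Phi_\pi(y)_i\big)^2\le2h^2 .
\]
Hence
\[
|\bar y-\Phi_\pi(\bar y)|\le|\bar y-\E\Phi_\pi(y)|+C\,\E|y-\bar y|\le Ch .
\]
If $h$ is a small enough absolute constant, \eqref{eq:cube} and Fact~\ref{fact:gap} show that $Q\bar y$ points to $u^\star$. Lemma~\ref{lem:samples} and \eqref{eq:M} give $n\ge ck$. An affine rescaling puts the losses in $[0,1]$ and changes the accuracy by a constant factor. \qed

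\end{document}
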